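\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Predicting the outcome of exact and inexact alternating projections for rank-four matrix completion is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized alternating projections for matrix completion, with exact or inexact projections onto the matrices of bounded rank, are known either to escape to infinity or to converge to a stationary point. We prove that, for every fixed rank $r\ge4$, it is PSPACE-hard to decide which of the two occurs, and it is PSPACE-hard to decide whether a bounded run solves the problem. Both results concern the usual zero-filled starting point. They hold on instances with bounded integer entries and a unique completion of rank at most $r$, even if that completion is supplied with the input. They cover the unregularized method, all step parameters bounded away from zero, and all inexact projections that achieve a fixed fraction of the optimal decrease. On the failing instances, the mean squared error stays above a positive constant. The same construction gives successful runs with bounded entries whose length is exponential in the dimension.
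\end{abstract}

\section{Introduction}

This paper is concerned with the limits of the global convergence theory of alternating projections for matrix completion. Given the entries of a matrix $M\in\R^{n_1\times n_2}$ of rank $r$ on an index set $\Omega$, the problem is
\begin{equation}\label{eq:problem}
\text{find } Z\in\cC\cap\cC_r,\qquad
\cC=\{Z:\ Z_{ij}=M_{ij}\ \ \forall (i,j)\in\Omega\},\qquad
\cC_r=\{Z:\ \operatorname{rank}Z\le r\}.
\end{equation}
Bellavia, Rebegoldi and Silei \cite{BRS} study three methods for \eqref{eq:problem}: the alternating projection method (APM), its regularized version (RAPM) from \cite{ABRS}, and their inexact regularized method (iRAPM). Their global result is an alternative. The iterates of RAPM and iRAPM either tend to infinity in norm, or converge to a stationary point of the squared distance on $\cC\times\cC_r$ \cite[Corollaries 4.4 and 4.6]{BRS}.

In their experiments, the methods start from the matrix obtained by filling the missing entries with zeros, and they approximate $M$ well. One would therefore like to complete the alternative with a criterion that tells, for this starting point, when the iterates remain bounded and when their limit is $M$. Such a criterion could be allowed to involve $M$ itself, as incoherence and transversality conditions do.

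\subsection{Contribution of the paper}

We show that, for $r\ge4$, no necessary and sufficient criterion of this kind can be checked in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$. From any computation in polynomial space, we build in polynomial time a pair $(M,\Omega)$. The matrix $M$ has rank $r$, its entries are integers bounded by a constant depending only on $r$, and $\cC\cap\cC_r=\{M\}$. Depending on the answer of the computation, one of the following holds for \emph{all} runs of the three methods started at or near the zero-filled matrix (Theorem~\ref{thm:main}).
\begin{itemize}
\item The iterates converge to $M$.
\item At every iteration, both the error on the observed entries and the mean squared error on the whole matrix are at least $1$.
\end{itemize}
The construction has two variants. In the first, the failing runs are bounded; in the second, they tend to infinity. Hence both questions left open by the alternative are PSPACE-hard (Corollary~\ref{cor:hard}). Since the outcome is the same for all runs, the hardness is unaffected by the regularization parameters, by the tolerance, and by the inner solver used for the truncated SVD.

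The convergence proof in \cite{BRS} shows that a bounded run has finite length. We also show that, for fixed $r\ge4$, this length can be exponential in $n_1+n_2$, even when the run converges to $M$ and all its entries stay below a constant (Theorem~\ref{thm:length}).

The idea is to place the zero-filled matrix in a narrow valley along which the entries execute a reversible computation. The answer decides whether the valley leads to $M$ or is blocked. The main difficulty is to exclude every other stationary point from an exponentially long valley, although none of the observed entries is matched exactly along the run. These are worst-case results, and our sets $\Omega$ are far from random.

\subsection{Related works}

Local convergence of APM for nonconvex sets is studied in \cite{NR}, and the case of a positive limiting gap in \cite{Noll}. Sufficient conditions for convergence in matrix completion are given in \cite{LV}. Deciding whether a low-rank completion \emph{exists} is NP-hard \cite{Peeters}, and is complete for the existential theory of the reals \cite{Shitov}; see also \cite{HMRW} for approximate completion and \cite{Majumdar} for general affine constraints. Those results concern the problem. Ours concern the method, on instances whose unique solution is known.

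Predicting the behaviour of a specific algorithm is known to be PSPACE-hard for local search \cite{PSY}, homotopy methods for equilibria \cite{GPS}, the simplex method \cite{FS}, the $k$-means method \cite{RW} and online gradient descent \cite{CRW}. The closest in spirit is \cite{GPS}, where the algorithm also follows a path that encodes a computation. We are not aware of an earlier result of this kind for matrix completion.

Several ingredients are borrowed. We use the theory of reversible computation \cite{Bennett73,Bennett89,LMT,Margolus,Toffoli}. Our arithmetic gates adapt the von Staudt constructions that underlie universality theorems \cite{Mnev}; polynomial equations are encoded by partial matrices of fixed rank in \cite{Shitov}. Here the gates must also be nondegenerate, and must vanish at the start in every unobserved position. Finally, producing a long valley by repeatedly doubling an angle is the idea behind Nesterov's Chebyshev--Rosenbrock function \cite{Jarre}.

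\subsection{Outline}

Section~\ref{sec:prelim} describes the methods and the PSPACE-hard problem from which we reduce. The instances are constructed in Section~\ref{sec:construction}. Section~\ref{sec:analysis} analyzes the runs and contains the main results. Conclusions are drawn in Section~\ref{sec:conclusions}, and two preliminary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

In this section, we fix the notation, put the three methods in a common form, and introduce the machines to be simulated.

\subsection{Notations and basic definitions}

We write $\|\cdot\|$ for the Frobenius norm, and $|\cdot|$ for the largest modulus of an entry of a real or complex vector or matrix. The imaginary unit is $\iu$, and $e_1,\dots,e_r$ is the canonical basis of $\R^r$. The matrix $(Z)_\Omega$ agrees with $Z$ on $\Omega$ and vanishes elsewhere. The projection operator onto a closed set $A$ is $\cP_A$.

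Entries with indices in $\Omega$ are called \emph{observed}. The \emph{residuals} of a matrix $Y$ are the differences between its observed entries and their prescribed values. We call $Y\in\cC_r$ \emph{critical} if
\[
\langle (Y-M)_\Omega,\dot Z(0)\rangle=0
\]
for every smooth curve $Z$ in $\cC_r$, defined around $0$, with $Z(0)=Y$.

\subsection{Alternating projection methods for matrix completion}

\begin{definition}\label{def:run}
A \emph{run of radius $\delta$} is a sequence $\{(X^k,Y^k)\}_{k\ge0}\subseteq\cC\times\cC_r$ with
\[
\|X^0-(M)_\Omega\|\le\delta,\qquad Y^0\in\cP_{\cC_r}(X^0),
\]
such that, for some $\zeta\in(0,1]$ and some $\lambda_k,\mu_k\in(0,+\infty]$ bounded away from zero,
\begin{align}
X^{k+1}&=\cP_\cC(Y^k)+\frac{X^k-\cP_\cC(Y^k)}{1+\lambda_k},\label{eq:Xstep}\\
Q_k(Y^{k+1})&\le\zeta\min_{Z\in\cC_r}Q_k(Z),\label{eq:Ystep}
\end{align}
where $Q_k(Z)=\frac12\|X^{k+1}-Z\|^2-\frac12\|X^{k+1}-Y^k\|^2+\frac1{2\mu_k}\|Z-Y^k\|^2$.
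\end{definition}

APM corresponds to $\zeta=1$ and $\lambda_k=\mu_k=+\infty$, and RAPM to $\zeta=1$ and bounded parameters. Condition \eqref{eq:Ystep} is the first of the two inexactness conditions of iRAPM \cite[(3.4)--(3.5)]{BRS}. Thus each of the three methods generates a run, of any radius, when started from $X^0=(M)_\Omega$ as in \cite[Section 5]{BRS}. We need only the following properties.

\begin{lemma}\label{lem:run}
Every run satisfies
\[
\|(Y^k-M)_\Omega\|\le\|X^k-Y^k\|\le\|X^0-Y^0\|,\qquad \|Y^{k+1}-Y^k\|\le2\|X^0-Y^0\|,\qquad \forall\,k\ge0.
\]
Furthermore, $X^k-\cP_\cC(Y^k)\to0$, and every limit point of $\{Y^k\}$ is critical.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:run}.
\end{proof}

\subsection{Reversible machines}

An \emph{instruction} on a string $b\in\{0,1\}^s$ has the form $b_i\leftarrow b_i\oplus b_{i'}b_{i''}$, where $\oplus$ is addition modulo $2$. We call $i$ its \emph{target} and $i',i''$ its \emph{controls}, and we allow $i'=i''$. A \emph{layer} is a possibly empty set of instructions with distinct targets, in which no target is also a control. Each layer acts as an involution on $\{0,1\}^s$.

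\begin{definition}
A \emph{machine} consists of seven layers, numbered $0,\dots,6$, and a state $b^0\in\{0,1\}^s$ with $b^0_1=0$. Its states $b^p$, $p\in\Z$, are defined by the rule that layer $p \bmod 7$ maps $b^p$ to $b^{p+1}$. The machine is \emph{safe} if $b_1^p=0$ for all $p\in\Z$.
\end{definition}

The pair $(p\bmod7,\,b^p)$ evolves by a permutation of a set with $7\cdot2^s$ elements. Hence an unsafe machine has $b_1^p=1$ for some $0<p\le7\cdot2^s$. The next lemma is a convenient form of known facts on reversible computation.

\begin{lemma}\label{lem:pspace}
Deciding whether a machine is safe is PSPACE-hard under polynomial-time many-one reductions.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:pspace}.
\end{proof}

\section{A completion problem that simulates a machine}\label{sec:construction}

We fix $r\ge4$ and a machine on $s$ bits. We first turn the machine into polynomial equations, then show how observed entries evaluate polynomials, and finally assemble the instance.

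\subsection{Polynomial equations for the machine}

A bit $b_i$ is represented by the complex number $(-1)^{b_i}$, and is flipped by half a turn around the unit circle. Time is an angle $\varphi\in\R$. On the interval $I_p=[2\pi p/7,\,2\pi(p+1)/7]$, we set
\[
W_i(\varphi)=\begin{cases}
(-1)^{b_i^p}\exp\big(\iu(7\varphi/2-\pi p)\big), & \text{if } b_i^{p+1}\ne b_i^p,\\
(-1)^{b_i^p}, & \text{otherwise}.
\end{cases}
\]
The map $W:\R\to\CC^s$ is $\frac72$-Lipschitz for $|\cdot|$. If the machine is safe, then $W_1\equiv1$. Otherwise, $W_1(\bar\varphi)=-1$ for some $\bar\varphi\in(0,2\pi\cdot2^s]$.

For $t=0,\dots,6$, let $\gamma_t$ be the continuous function on the unit circle that equals $c^7-1$ on the arc $\{c=e^{\iu\varphi}:\varphi\in I_t\}$ and vanishes elsewhere. Note that $\gamma_t(1)=0$. By the Weierstrass theorem, there are polynomials $g_t(c)$ in $\re c$ and $\im c$, with coefficients in $\mathbb{Q}+\iu\mathbb{Q}$, and a number $\varepsilon>0$ such that
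\begin{equation}\label{eq:g}
g_t(1)=0,\qquad |g_t(c)-\gamma_t(e^{\iu\varphi})|\le\tfrac1{500}\quad\text{whenever } |c-e^{\iu\varphi}|\le\varepsilon.
\end{equation}
They are fixed once and do not depend on the machine. We define $P:\CC\times\CC^s\to\CC^s$ by
\begin{equation}\label{eq:P}
P_i(c,w)=w_i^2-1-\sum_t g_t(c)\,\frac{(1-w_{i'})(1-w_{i''})}{4},
\end{equation}
where the sum is over the layers $t$ in which $i$ is a target, and $i',i''$ are the corresponding controls. In particular, $P(1,W(0))=0$.

\begin{lemma}\label{lem:machine}
Let $|c-e^{\iu\varphi}|\le\varepsilon$, and let $w,w'\in\CC^s$ be within $\frac1{10}$ of $W(\varphi)$ for $|\cdot|$. The following statements hold.
\begin{itemize}
\item[(i)] $|D_wP(c,w)\dot w|\ge\frac12|\dot w|$ for all $\dot w\in\CC^s$, and $|P(c,w)-P(c,w')|\ge\frac12|w-w'|$.
\item[(ii)] If $|P(c,w)|\le\frac1{100}$, then $|w-W(\varphi)|\le\frac1{20}$.
\end{itemize}
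\end{lemma}

\begin{proof}
Let $\varphi\in I_p$, and let $F(w)$ be given by \eqref{eq:P} with $\gamma_t(e^{\iu\varphi})$ in place of $g_t(c)$. Only the layer $t=p\bmod7$ contributes to $F$. Its controls are constant on $I_p$, so at $w=W(\varphi)$ the fraction in \eqref{eq:P} equals $b^p_{i'}b^p_{i''}$. Since $W_i(\varphi)^2$ equals $e^{7\iu\varphi}$ if bit $i$ flips and $1$ otherwise, we have $F(W(\varphi))=0$.

Let $J=DF(W(\varphi))$. Its diagonal entries have modulus $2$. Its other nonzero entries lie in the rows of targets and the columns of controls of layer $t$, and their moduli sum to at most $2$ in each row. Hence $|\dot w_i|\le\frac12|J\dot w|$ if $i$ is not a target, and then $|\dot w_i|\le|J\dot w|$ if it is. Thus $|J\dot w|\ge|\dot w|$.

By \eqref{eq:g}, the moduli in each row of $D_wP(c,w)-J$ sum to at most
\[
2\cdot\tfrac1{10}+2\cdot\tfrac1{20}+7\cdot\tfrac1{500}\cdot\tfrac{21}{20}<\tfrac12.
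\]
The three terms account for the change of $2w_i$, the change of the controls in layer $t$, and the replacement of the $\gamma_t$ by the $g_t$. The same bound holds for the average of $D_wP(c,\cdot)-J$ over the segment from $w'$ to $w$, and (i) follows. Finally, $|P(c,W(\varphi))|\le7/500$ by \eqref{eq:g}. Under the assumption in (ii), item (i) then gives $|w-W(\varphi)|\le2(\frac1{100}+\frac7{500})<\frac1{20}$.
\end{proof}

\subsection{Arithmetic with observed entries}

We describe a matrix by vectors $U_i,V_j\in\R^r$ attached to its rows and columns, with $Y_{ij}=\langle U_i,V_j\rangle$. We call the leading $r\times r$ submatrix the \emph{corner}. Every $Y\in\cC_r$ with a nonsingular corner has exactly one such description with $V_j=e_j$ for $j\le r$; the vector $U_i$ then consists of the first $r$ entries of row $i$. We always use this description.

The whole corner is observed. The prescribed values of its rows are
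\[
a_3=e_3-e_4,\qquad a_i=e_i\quad(i\ne3).
\]
If $r>4$, each further row is observed in columns $5,\dots,r$, and each further column in rows $5,\dots,r$, with value zero. With this convention, we display only the first four coordinates of the vectors.

A \emph{register} is a row observed in columns $1,3,4$ with values $1,0,1$. Its entry in column $2$ is its \emph{reading}. If the residuals vanish, a register with reading $x$ has vector $(1,x,0,1)$.

A \emph{step} appends a row and observes it against four existing columns, or appends a column and observes it against four existing rows. Together with the convention above, this gives an $r\times r$ linear system for the new vector. Given two registers with readings $x,y$, and given $\alpha\in\mathbb{Q}$ and $\beta\in\{0,1\}$, steps 1--7 of Table~\ref{tab:gate} produce a register with reading
\[
z=x+\alpha y+\beta xy.
\]
We call them a \emph{gate}. Step 8, which we use separately, produces a constant column.

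\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Step & New vector & Observed against & Values\\
\midrule
1 & column $(-y,1,1,0)$ & $a_2,\ a_3,\ a_4$, register $y$ & $1,1,0,0$\\
2 & row $(1,0,y,1)$ & $e_1,\ e_4,\ e_2$, step 1 & $1,1,0,0$\\
3 & column $(-y,0,1,0)$ & $a_2,\ a_3,\ a_4$, step 2 & $0,1,0,0$\\
4 ($\beta=0$) & column $(-x,1,-\alpha,0)$ & $a_2,\ a_3,\ a_4$, register $x$ & $1,-\alpha,0,0$\\
4 ($\beta=1$) & column $(0,1,-\alpha-x,-x)$ & $a_2,\ a_3,\ a_1$, register $x$ & $1,-\alpha,0,0$\\
5 & row $(1,z,y,1)$ & $e_1,\ e_4$, step 3, step 4 & $1,1,0,0$\\
6 & column $(-z,1,0,0)$ & $a_2,\ a_3,\ a_4$, step 5 & $1,0,0,0$\\
7 & row $(1,z,0,1)$ & $e_1,\ e_4,\ e_3$, step 6 & $1,1,0,0$\\
\midrule
8 & column $(0,\theta,0,0)$ & $a_1,\ a_2,\ a_3,\ a_4$ & $0,\theta,0,0$\\
\bottomrule
\end{tabular}
\caption{The steps, and the vectors they produce when the residuals vanish.}\label{tab:gate}
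\end{table}

Two properties can be read from the table.
\begin{itemize}
\item[(G1)] When the residuals vanish, each linear system has determinant $\pm1$, for all real $x,y,\alpha,\theta$.
\item[(G2)] If in addition $x=y=0$, every new row is $(1,0,0,1)$, and every new column has zero first and fourth coordinates. New rows are always observed against $e_1,e_4$, and new columns against $a_2,a_3$.
\end{itemize}

Gates compute $0=x-x$, rational linear combinations, and $xy=(x+xy)-x$. Hence they compute every rational polynomial without constant term. We call a \emph{block} any fixed finite sequence of steps, applied to some input registers, that satisfies (G1). Its \emph{output} is a designated list of readings or coordinates of the new vectors. A complex number is held in two registers, and $|\cdot|$ refers to its modulus.

The iterates have nonzero residuals, so we need to know how a block responds to them.

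\begin{lemma}\label{lem:block}
Consider finitely many blocks, whose prescribed values may depend on parameters ranging in a compact set. There exist an integer $K\ge1$ and $\eta_0>0$ with the following property. Let $y$ be the input readings of one of these blocks in a matrix $Y\in\cC_r$. Let $\xi$ collect the residuals of $Y$ in the corner, in the steps of the block, and in columns $1,3,4,\dots,r$ of its input registers. If $|y|\le10$ and $|\xi|\le\eta_0$, then the corner and the linear systems of the block are nonsingular, and the new vectors are bounded by $K$. Moreover, the output is a smooth function $\Phi(y,\xi)$, and $f=\Phi(\cdot,0)$ satisfies
\begin{gather}
|\Phi(y,\xi)-f(y)|\le K|\xi|,\qquad |Df(y)\dot y|\le K|\dot y|,\label{eq:block0}\\
|D\Phi(y,\xi)(\dot y,\dot\xi)-Df(y)\dot y|\le K\big(|\xi|\,|\dot y|+|\dot\xi|\big).\label{eq:block1}
\end{gather}
\end{lemma}

\begin{proof}
The pair $(y,\xi)$ determines the vectors of the first $r$ rows and of the input registers. Cramer's rule then expresses the new vectors, one after another, as rational functions of $y$, $\xi$ and the prescribed values. By (G1), the determinants equal $\pm1$ at $\xi=0$. By compactness, there is $\eta_0>0$ such that these functions are smooth near the set $\{|y|\le10,\ |\xi|\le\eta_0\}$, and are bounded on it, together with their first two derivatives, uniformly in the parameters. The estimates follow from the mean value theorem.
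\end{proof}

\subsection{The proposed instance}

Let $\delta\in(0,\frac12)$ be a small rational number, to be fixed in Section~\ref{sec:analysis} in terms of $r$ only. Let $h(q)=(3q-q^3)/2$. The iterates $h^j(\delta)$ increase to $1$; let $\ell$ be the first index such that $q^*=h^\ell(\delta)\ge\frac12$. Fix an integer $m_0\ge13$ with $2^{-m_0}\le\varepsilon$, and let $m\ge s+m_0$. The instance consists of the corner and the following six parts. The integer $\nu$ in the fifth part is specified below.

\begin{enumerate}
\item \emph{Drive.} There is a register $q_0$ whose reading is observed with value $\delta$. Blocks compute $q_{j+1}=h(q_j)$ for $0\le j<\ell$.

\item \emph{Clock.} Blocks compute the complex numbers
\[
c_0=1+\frac{\iu}{40}\,q_\ell\,(q^*-q_\ell),\qquad c_{j+1}=c_j^2\,(2-|c_j|^2),\quad 0\le j<m.
\]
The registers hold $c_j-1$.

\item \emph{Bits.} There are $2s$ registers with unobserved readings, which we interpret as $w-W(0)\in\CC^s$. Blocks compute $P_i(c_m,w)$ for $i=1,\dots,s$. Their output readings are observed with value $0$. We call these observed entries \emph{tests}.

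\item \emph{Brake.} We use one of two variants.
\begin{itemize}
\item The \emph{stalling brake} has one more register with an unobserved reading, interpreted as $\sigma-1$. A block computes $\sigma^2-\re w_1$, and its output is one more test with value $0$.
\item The \emph{escaping brake} has a column produced by step 4, with $\alpha=\beta=1$, from the register holding $\re w_1-1$. It also has an \emph{escaping row}, observed against $e_1,e_2,e_4$ and this column with values $1,0,1,0$. This row belongs to no block, and no later step uses it.
\end{itemize}
We denote by $x=(x_1,\dots,x_d)$ the \emph{free readings}, namely the real and imaginary parts of $w-W(0)$ and, if present, $\sigma-1$. There are exactly $d$ tests.

\item \emph{Lock.} Blocks compute
\[
u_1=x_1^2,\qquad u_j=\tfrac14u_{j-1}+x_j^2\quad(1<j\le d),\qquad u_j=\tfrac14u_{j-1}\quad(d<j\le d+\nu).
\]
A final block applies the gate with $\alpha=\beta=0$ to $u=u_{d+\nu}$, with the values of step 7 multiplied by $\delta$, and performs step 8 with $\theta=\delta$. It outputs the row $\delta(1,u,0,1)$ and the column $\delta e_2$. The entry where they meet, called the \emph{lock entry}, is observed with value $0$.

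\item \emph{Copies.} There are $m$ gates with $\alpha=\beta=0$, each copying $q_\ell$ to a new register, and $m$ constant columns produced by step 8 with $\theta=1$.
\end{enumerate}

Written in terms of the readings, none of these polynomials has a constant term, so all can be computed by gates. Each $P_i$ has at most sixteen complex arguments. If repeated arguments are treated as distinct, its expression depends only on a subset of the seven layers and on the signs in $W(0)$ of those arguments. Hence all blocks come from one finite list, with parameters $q^*\in[\frac12,1]$ and $\delta\in[0,1]$. Let $K,\eta_0$ be given by Lemma~\ref{lem:block} for this list. They depend only on $r$, and in particular not on $\delta$. We set
\begin{equation}\label{eq:Lambda}
\Lambda=(3K)^{\ell+m+1},\qquad \nu=\lceil\log_2\Lambda\rceil.
\end{equation}

The mechanism is as follows. To reach the solution, $q_\ell$ must travel from $0$ to $q^*$. On the way, $c_0$ turns through a small angle and comes back, so $c_m$ makes exponentially many turns and undoes them. The tests force $w$ to execute the machine forwards and then backwards, and the brake prevents $w_1$ from reaching $-1$. The lock makes the solution unique, and the copies spread an error in $q_\ell$ over a fixed fraction of the matrix.

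\begin{lemma}\label{lem:instance}
For fixed $r$ and $\delta$, the following statements hold.
\begin{itemize}
\item[(i)] Exactly one matrix $M\in\cC_r$ takes all the prescribed values. It has rank $r$, and it has $q_\ell=q^*$, $c_0=\dots=c_m=1$ and $x=0$.
\item[(ii)] The dimensions $n_1,n_2$ lie between $m$ and a constant multiple of $m$. The entries of $M$ belong to a finite set of rationals independent of the machine and of $m$. The pair $(M,\Omega)$ can be computed in time polynomial in $m$.
\item[(iii)] There is a matrix $S\in\cC_r$, all of whose readings vanish, with $\|(M)_\Omega-S\|=\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that a matrix in $\cC_r$ has zero residuals. By (G1), all its blocks compute exactly, whatever the free readings are. Its lock entry is $\delta^2u$, and $u$ is a combination of $x_1^2,\dots,x_d^2$ with positive coefficients. Hence $x=0$. This determines every vector, including the escaping row, which must be $(1,0,0,1)$. Conversely, for $x=0$ we get $q_\ell=q^*$ and $c_j=1$ for all $j$. The tests are then satisfied, because $P(1,W(0))=0$ and $W_1(0)=1$. The corner has rank $r$.

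(ii) The number of blocks is at most a constant multiple of $m$, by \eqref{eq:Lambda} and $s\le m$. In $M$, each block has its input readings in the finite set $\{0,\delta,h(\delta),\dots,q^*\}$. Hence only finitely many row and column vectors occur, and all are rational.

(iii) Let $S$ be obtained by carrying out all the steps exactly with $x=0$, but with $q_0=0$ in place of $\delta$. All its readings vanish. It takes every prescribed value except that of the reading $q_0$. By (G2), each row of $S$ after the first $r$ has a vector proportional to $(1,0,0,1)$, and each column after the first $r$ has its vector in the span of $e_2,e_3$. So, outside the corner, $S$ can be nonzero only in columns $1,4$ and in rows $2,3$. All those entries are observed. Therefore $S=(S)_\Omega$, and $(M)_\Omega-S$ has a single nonzero entry, equal to $\delta$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

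We now fix a run of radius $\delta$ on this instance, and set $\eta=4\delta$ and $Y^{-1}=S$. By Lemma~\ref{lem:instance}(iii), we have $\|X^0-Y^0\|\le\|X^0-S\|\le2\delta$. Lemma~\ref{lem:run} then yields
\begin{equation}\label{eq:small}
\|(Y^k-M)_\Omega\|\le\eta,\qquad\|Y^{k+1}-Y^k\|\le\eta,\qquad\forall\,k\ge-1.
\end{equation}
From now on, $q_j,c_j,w,\sigma,u_j$ denote the values read from the registers of the matrix under consideration. A superscript $k$ refers to $Y^k$.

In the next three lemmas, the constants in $\cO(\cdot)$ depend only on $r$ and $K$. They do not depend on $\delta$, $\ell$, $m$, the machine or the run. The proofs require finitely many quantities of the form $\cO(\eta)$ to be below fixed positive thresholds. We fix $\delta$ so small that these requirements hold and $\eta\le\eta_0$. This choice depends only on $r$.

\subsection{The iterates execute the machine}

\begin{lemma}\label{lem:track}
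There exist real numbers $\varphi_j^k$, $0\le j\le m$, $k\ge-1$, with
\begin{equation}\label{eq:lift}
\varphi_j^{-1}=0,\qquad|\varphi_j^{k+1}-\varphi_j^k|\le2\|Y^{k+1}-Y^k\|,
\end{equation}
such that the following statements hold at every iterate.
\begin{itemize}
\item[(i)] We have $|q_j|\le\frac32$, $\big||c_j|-1\big|\le\frac1{10}$, $c_j=|c_j|e^{\iu\varphi_j}$ and $|c_m-e^{\iu\varphi_m}|\le\varepsilon$. Moreover,
\begin{equation}\label{eq:double}
|\varphi_0|\le1,\qquad\varphi_{j+1}=2\varphi_j+\cO(\eta).
\end{equation}
\item[(ii)] We have $|w-W(\varphi_m)|\le\frac1{20}$, $|\sigma|\le\frac{11}{10}$ and $|u_j|\le7$. In particular, Lemma~\ref{lem:block} applies to every block.
\item[(iii)] We have $\re w_1\ge-\frac12$. If the machine is safe, then $\sigma\ge\frac9{10}$.
\item[(iv)] If the machine is safe or the brake is stalling, then $|Y^k|=\cO(1)$.
\end{itemize}
The statements on $\sigma$ concern only the stalling brake.
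\end{lemma}

\begin{proof}
(i) We have $|q_0|\le2\eta$, and $h$ maps $[-\frac32,\frac32]$ into $[-1,1]$. Hence \eqref{eq:block0} gives $|q_j|\le\frac32$ by induction on $j$. It follows that $|c_0-1|\le\frac{3}{32}+K\eta\le\frac1{10}$.

Let $\Delta_j=\big||c_j|-1\big|$. If $\Delta_j\le\frac1{10}$, the number $c_j^2(2-|c_j|^2)$ has modulus $1-(1-|c_j|^2)^2$, so
\[
\Delta_{j+1}\le(2.1\,\Delta_j)^2+K\eta\le\tfrac12\Delta_j+K\eta.
\]
Thus $\Delta_j\le\frac1{10}$ for all $j$, and $\Delta_m\le2^{-m}/10+2K\eta\le\varepsilon$.

The real and imaginary parts of $c_j-1$ are entries of the iterate, so $|c_j^{k+1}-c_j^k|\le\|Y^{k+1}-Y^k\|\le\eta$. We can therefore choose arguments $\varphi_j^k$ of $c_j^k$ that satisfy \eqref{eq:lift}. Since $c_0$ stays within $\frac1{10}$ of $1$, the number $\varphi_0^k$ is always its principal argument. By \eqref{eq:block0}, the difference $\varphi_{j+1}^k-2\varphi_j^k$ is within $\cO(\eta)$ of $2\pi\Z$. It vanishes for $k=-1$ and changes by at most $6\eta$ per iteration, so it is always $\cO(\eta)$.

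(ii) We use induction on $k$. At $Y^{-1}$, we have $w=W(0)$ and $\sigma=1$. If the bounds hold at $Y^k$, then
\[
|w^{k+1}-W(\varphi_m^{k+1})|\le\tfrac1{20}+8\eta\le\tfrac1{10},\qquad|\sigma^{k+1}|\le\tfrac{11}{10}+\eta.
\]
So Lemma~\ref{lem:block} applies to the test blocks of $Y^{k+1}$. Their outputs are residuals, and hence
\begin{equation}\label{eq:tests}
P(c_m,w)=\cO(\eta),\qquad\sigma^2=\re w_1+\cO(\eta)
\end{equation}
at $Y^{k+1}$. Lemma~\ref{lem:machine}(ii) restores the bound on $w$, and \eqref{eq:tests} then restores the bound on $\sigma$. Finally, $|x_j|\le2.1$, and \eqref{eq:block0} gives $|u_j|\le7$ by induction on $j$.

(iii)--(iv) Consider first the stalling brake. By \eqref{eq:tests}, we have $\re w_1\ge-\cO(\eta)$. If the machine is safe, then $\sigma^2\ge\frac{19}{20}-\cO(\eta)$. Since $\sigma$ starts at $1$ and moves by at most $\eta$ per iteration, we get $\sigma\ge\frac9{10}$. Whether or not the machine is safe, all row and column vectors are $\cO(1)$ by (i), (ii) and Lemma~\ref{lem:block}, which gives (iv).

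Consider now the escaping brake. Let $v$ be the vector of its column, and let $\omega$ be the third coordinate of the escaping row. The other coordinates of this row are observed entries. By \eqref{eq:block0} and the observation of the row against $v$,
\begin{equation}\label{eq:escape}
v_3=-\re w_1+\cO(\eta),\qquad v_3\,\omega=\re w_1-1+\cO(\eta).
\end{equation}
At $Y^{-1}$, we have $v_3=-1$. Suppose that $v_3^k<0\le v_3^{k+1}$ for some $k$. The first relation shows that $v_3$ changes by $\cO(\eta)$ per iteration, so $v_3$ and $\re w_1$ are $\cO(\eta)$ at both iterates. The second relation then gives $v_3\omega\le-\frac12$ at both, whence $\omega^k\ge1$ and $\omega^{k+1}\le-1$. This contradicts \eqref{eq:small}, because $\omega$ is an entry of the iterate. Thus $v_3<0$ throughout, and $\re w_1\ge-\cO(\eta)$.

If the machine is safe, then $\re w_1\ge\frac{19}{20}$, and \eqref{eq:escape} gives $\omega=\cO(1)$. All other coordinates of the vectors are $\cO(1)$ as before, so (iv) follows.
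\end{proof}

The next lemma shows that the error remains large until the machine has gone through all its states.

\begin{lemma}\label{lem:halfway}
Let $\bar k$ be the first index with $q_\ell^{\bar k}>q^*/2$, and let $\bar k=+\infty$ if there is none.
\begin{itemize}
\item[(i)] For $k<\bar k$, we have $\|(Y^k-M)_\Omega\|\ge\frac14(2K)^{-\ell}$ and $\|Y^k-M\|\ge m/5$.
\item[(ii)] If $\bar k$ is finite, then $\varphi_m^{\bar k}\ge2^m/1000$ and the machine is safe.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\rho=|(Y^k-M)_\Omega|$. We have $|q_0-\delta|\le\rho$ and, by \eqref{eq:block0},
\begin{equation}\label{eq:propagate}
|q_{j+1}-h^{j+1}(\delta)|\le K|q_j-h^j(\delta)|+K\rho.
\end{equation}
Hence $\frac14\le q^*-q_\ell\le(2K)^\ell\rho$. Next, consider the $m^2$ entries where the copies of $q_\ell$ meet the $m$ constant columns. They equal $q_\ell+\cO(\eta)$ in $Y^k$ and $q^*$ in $M$, so each is in error by at least $\frac15$.

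(ii) By \eqref{eq:small}, we have $|q_\ell^{\bar k}-q^*/2|\le\eta$. Hence $c_0^{\bar k}=1+\iu(q^*)^2/160+\cO(\eta)$, and \eqref{eq:double} gives
\[
\varphi_m^{\bar k}\ge2^m\Big(\arctan\frac1{640}-\cO(\eta)\Big)\ge\frac{2^m}{1000}>2\pi\cdot2^s,
\]
where we used $m\ge s+13$. If the machine were unsafe, we would have $W_1(\bar\varphi)=-1$ for some $\bar\varphi\in(0,2\pi\cdot2^s]$. By \eqref{eq:lift}, some $\varphi_m^k$ would be within $2\eta$ of $\bar\varphi$. Lemma~\ref{lem:track}(ii) would then give $\re w_1^k\le-1+7\eta+\frac1{20}<-\frac12$, contradicting Lemma~\ref{lem:track}(iii).
\end{proof}

\subsection{Absence of other critical points}

It remains to show that nothing except the stalling brake can stop a run. Without the lock entry, there are as many observations as degrees of freedom, and their Jacobian is invertible along the valley. The lock adds one observation, which is too weak to create a critical point.

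\begin{lemma}\label{lem:critical}
Suppose that the machine is safe or that the brake is escaping. Then every limit point of $\{Y^k\}$ equals $M$.
\end{lemma}

\begin{proof}
Let $Y$ be a limit point. By \eqref{eq:double}, the angles $\varphi_j^k$ are bounded in $k$. Passing to a subsequence, we obtain angles $\varphi_j$ for which $Y$ satisfies Lemma~\ref{lem:track}(i)--(iii). For the escaping brake, $Y$ also satisfies \eqref{eq:escape}. For the stalling brake, the machine is safe by assumption, so $\sigma\ge\frac9{10}$.

Let $H$ be the lock entry of $Y$, and let $\rho\le\eta$ be the largest modulus of its other residuals. We first bound $H$, and then construct a curve along which we test criticality.

\emph{Step 1: $H=\cO(\eta\rho)$.} Continuing \eqref{eq:propagate} through the $m+1$ clock blocks gives $|c_j-1|\le\Lambda\rho$ for all $j$. We claim that
\begin{equation}\label{eq:x}
x=\cO(\Lambda\rho).
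\end{equation}
This is clear if $\Lambda\rho\ge\frac1{200}$, since $|x|\le3$. Otherwise, the principal argument of each $c_j$ has modulus at most $\frac1{100}$. By \eqref{eq:double} and induction on $j$, each $\varphi_j$ is this principal argument. Hence $|w-W(0)|\le\frac1{20}+\frac7{200}<\frac1{10}$. Lemma~\ref{lem:machine}(i), with $c=1$ and $\varphi=0$, and \eqref{eq:block0} yield
\[
|w-W(0)|\le2|P(1,w)|\le2|P(c_m,w)|+2K|c_m-1|=\cO(\Lambda\rho).
\]
For the stalling brake, we also have $|\sigma-1|\le|\sigma^2-1|\le|w_1-1|+\cO(\rho)$. This proves \eqref{eq:x}.

Applying \eqref{eq:block0} to the lock blocks, we get $u_d=\cO(\Lambda\rho)$, and then $|u|\le4^{-\nu}|u_d|+2K\rho=\cO(\rho)$ by \eqref{eq:Lambda}. The two vectors that meet at the lock entry are
\begin{equation}\label{eq:lockvec}
U_\star=\delta(1,u,0,1)+\cO(\rho),\qquad V_\star=\delta e_2+\cO(\rho).
\end{equation}
Therefore $H=\delta^2u+\cO(\delta\rho+\rho^2)=\cO(\eta\rho)$.

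\emph{Step 2: construction of a curve.} Let $\xi$ now collect all the residuals of $Y$ other than the tests and the lock entry. All the linear systems of the construction are nonsingular at $Y$. For the blocks, this is Lemma~\ref{lem:block}. For the escaping row, the determinant is $\pm v_3$, and $v_3=0$ is incompatible with \eqref{eq:escape}. Solving these systems in order therefore gives a smooth map into $\cC_r$, defined near $(x,\xi)$, which returns the matrix with the given free readings and residuals. Let $T(x,\xi)\in\R^d$ be the vector of its tests.

The drive and the clock depend only on $\xi$. Hence, by \eqref{eq:block1}, the map $D_xT$ differs by at most $K\eta$, in the operator norm induced by $|\cdot|$, from
\[
(\dot w,\dot\sigma)\mapsto\big(D_wP(c_m,w)\dot w,\ 2\sigma\dot\sigma-\re\dot w_1\big).
\]
For the escaping brake, the last variable and the last component are absent. By Lemma~\ref{lem:machine}(i) and $\sigma\ge\frac9{10}$, this map has an inverse of norm at most $2$. So $D_xT$ has an inverse of norm at most $4$.

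We move the parameters in the direction
\[
\dot\xi=\xi,\qquad\dot x=(D_xT)^{-1}(T-D_\xi T\,\xi).
\]
This defines a smooth curve in $\cC_r$ through $Y$. At $Y$, the derivative along this curve of every residual other than $H$ equals the residual itself.

\emph{Step 3: $\dot H=\cO(\eta\rho)$.} By \eqref{eq:block0}--\eqref{eq:block1}, a block whose inputs have derivative $\dot y$ has an output derivative of size at most $3K\max\{|\dot y|,\rho\}$. Since $|\dot q_0|\le\rho$, we get $|\dot c_m|\le\Lambda\rho$. It follows that $D_\xi T\,\xi=\cO(\Lambda\rho)$ and $\dot x=\cO(\Lambda\rho)$. For the lock blocks, \eqref{eq:block1} with $K\eta\le\frac14$ gives $\dot u_1=\cO(\Lambda\rho)$ and
\[
|\dot u_j|\le\tfrac12|\dot u_{j-1}|+\cO(\Lambda\rho)\quad(1<j\le d),\qquad
|\dot u_j|\le\tfrac12|\dot u_{j-1}|+K\rho\quad(j>d).
\]
Thus $|\dot u|\le2^{-\nu}\cO(\Lambda\rho)+2K\rho=\cO(\rho)$, and consequently $\dot U_\star$ and $\dot V_\star$ are $\cO(\rho)$. By \eqref{eq:lockvec}, $U_\star$ and $V_\star$ are $\cO(\eta)$. Hence $\dot H=\langle\dot U_\star,V_\star\rangle+\langle U_\star,\dot V_\star\rangle=\cO(\eta\rho)$.

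\emph{Step 4.} By Lemma~\ref{lem:run}, $Y$ is critical. Applied to our curve, this gives
\[
0=\sum_i\xi_i^2+\sum_iT_i^2+H\dot H\ge\rho^2-\cO(\eta^2\rho^2)\ge\tfrac12\rho^2.
\]
So $\rho=0$, and $H=0$ by Step 1. Lemma~\ref{lem:instance}(i) now gives $Y=M$.
\end{proof}

\subsection{Hardness results}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every integer $r\ge4$, there is a constant $B$ with the following property. Given a machine and a choice of brake, one can compute in polynomial time a matrix $M\in\Z^{n_1\times n_2}$ of rank $r$ with $|M|\le B$, and an index set $\Omega$ with $\cC\cap\cC_r=\{M\}$, such that every run of radius $1$ behaves as follows.
\begin{itemize}
\item[(i)] If the machine is safe, then $(X^k,Y^k)\to(M,M)$, and $|Y^k|\le B$ for all $k$.
\item[(ii)] If the machine is unsafe, then
\begin{equation}\label{eq:fail}
\|(Y^k-M)_\Omega\|\ge1,\qquad\frac{\|Y^k-M\|^2}{n_1n_2}\ge1
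\end{equation}
for all $k$. With the stalling brake, the run is bounded. With the escaping brake, $\|Y^k\|\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $m=s+m_0$, and consider first a run of radius $\delta$ on the instance of Section~\ref{sec:construction}.

If the machine is safe, then $\{Y^k\}$ is bounded by Lemma~\ref{lem:track}(iv), and its only limit point is $M$ by Lemma~\ref{lem:critical}. So $Y^k\to M$, and $X^k\to M$ by Lemma~\ref{lem:run}.

If the machine is unsafe, then $\bar k=+\infty$ by Lemma~\ref{lem:halfway}(ii), so the bounds of Lemma~\ref{lem:halfway}(i) hold for all $k$. By Lemma~\ref{lem:instance}(ii), they bound both quantities in \eqref{eq:fail} from below by a constant $\kappa_0\in(0,1)$ depending only on $r$. With the stalling brake, the run is bounded by Lemmas~\ref{lem:track}(iv) and~\ref{lem:run}. With the escaping brake, any limit point of $\{Y^k\}$ would equal $M$ by Lemma~\ref{lem:critical}, which these bounds exclude. Hence $\|Y^k\|\to\infty$.

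Finally, we rescale. By Lemma~\ref{lem:instance}(ii), there is an integer $N\ge\max\{1/\delta,1/\kappa_0\}$, depending only on $r$, such that $NM$ is an integer matrix. Conditions \eqref{eq:Xstep}--\eqref{eq:Ystep} are homogeneous. So a run of radius $1$ for $(NM,\Omega)$, divided by $N$, is a run of radius $\delta$ for $(M,\Omega)$. The pair $(NM,\Omega)$ has all the stated properties.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $r\ge4$ and one of the methods APM, RAPM and iRAPM, with any admissible parameters and any rule for selecting the exact or inexact projections. Start it from $X^0=(M)_\Omega$ and $Y^0\in\cP_{\cC_r}(X^0)$. Consider inputs $(M,\Omega)$, where $M$ is an integer matrix of rank $r$, given in full, with $|M|\le B$ and $\cC\cap\cC_r=\{M\}$. The following tasks are PSPACE-hard.
\begin{itemize}
\item[(i)] Distinguishing $Y^k\to M$ from $\|Y^k\|\to\infty$.
\item[(ii)] Deciding whether $Y^k\to M$, given that the iterates are bounded.
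\item[(iii)] For RAPM and iRAPM, computing $\lim_kY^k$ with root mean square error less than $\frac12$, given that the limit exists.
\end{itemize}
Unless $\mathrm{NP}=\mathrm{PSPACE}$, no condition on $(M,\Omega)$ belonging to $\mathrm{NP}$ or to $\mathrm{coNP}$ separates the two outcomes in (i) or in (ii).
\end{corollary}

\begin{proof}
Items (i) and (ii) follow from Lemma~\ref{lem:pspace} and Theorem~\ref{thm:main}, with the escaping and the stalling brake, respectively. Bounded runs of RAPM and iRAPM converge \cite[Corollaries 4.4 and 4.6]{BRS}. With the stalling brake, the root mean square distance from the limit to $M$ is either $0$ or at least $1$, which gives (iii). A separating condition would place PSPACE inside NP or coNP. Either inclusion implies $\mathrm{NP}=\mathrm{PSPACE}$, since PSPACE is closed under complement.
\end{proof}

The clock alone gives a lower bound that involves no complexity assumption.

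\begin{theorem}\label{thm:length}
For every $r\ge4$, there are $\kappa>0$ and instances with arbitrarily large $n=n_1+n_2$ such that the following holds. The matrix $M$ is an integer matrix of rank $r$, with $|M|\le B$ and $\cC\cap\cC_r=\{M\}$. Every run of radius $1$ converges to $(M,M)$ and satisfies $|Y^k|\le B$ for all $k$. Nevertheless, for every such run there is an index $\bar k\ge2^{\kappa n}$ such that \eqref{eq:fail} holds for all $k<\bar k$, and
\[
\sum_{k=0}^{\bar k-1}\|Y^{k+1}-Y^k\|\ge2^{\kappa n}.
\]
\end{theorem}

\begin{proof}
Take the machine with one bit and seven empty layers, which is safe, and let $m$ be large. The proof of Theorem~\ref{thm:main}(i) applies to every $m\ge1+m_0$. Before rescaling, we have $q_\ell^k\to q^*$, so the index $\bar k$ of Lemma~\ref{lem:halfway} is finite. By that lemma, \eqref{eq:small} and \eqref{eq:lift},
\[
\eta\,\bar k\ge\sum_{k=0}^{\bar k-1}\|Y^{k+1}-Y^k\|\ge\frac{2^m}{2000}-\eta.
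\]
By Lemma~\ref{lem:instance}(ii), $n$ is at most a constant multiple of $m$. Rescaling by $N$ only increases the length, and turns Lemma~\ref{lem:halfway}(i) into \eqref{eq:fail}.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:track}--\ref{lem:critical} use only \eqref{eq:small} and the criticality of limit points. They therefore apply to any sequence in $\cC_r$ with these two properties. In particular, imposing further accuracy conditions on the inexact projections, or varying $\zeta$ adaptively above a positive threshold, changes none of the conclusions.
\end{remark}

\section{Conclusions and perspectives}\label{sec:conclusions}

For every fixed rank $r\ge4$, we have shown that the global convergence theory of alternating projections for matrix completion cannot be completed by a polynomial-time characterization of boundedness, or of success, from the zero-filled starting point, unless $\mathrm{P}=\mathrm{PSPACE}$. This remains true for bounded integer data with a known and unique solution. We have also shown that the finite length of a successful run can be exponential in the dimension.

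Our constants are large, and we have not estimated them. The successful runs in the reduction take exponentially many iterations in the number of bits of the machine, so the results do not restrict theorems that guarantee fast recovery under random sampling. They also say nothing about starting points far from the zero-filled matrix, or about a working rank larger than that of $M$. We leave open the ranks $r\le3$, and whether the hardness persists when $M$ is required to be incoherent and well conditioned.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}

Since $\cC$ is affine, \eqref{eq:Xstep} and the Pythagorean theorem give
\begin{equation}\label{eq:A1}
\|X^k-Y^k\|^2-\|X^{k+1}-Y^k\|^2=\big(1-(1+\lambda_k)^{-2}\big)\|X^k-\cP_\cC(Y^k)\|^2\ge0.
\end{equation}
By \eqref{eq:Ystep}, every $Z\in\cC_r$ satisfies
\begin{equation}\label{eq:A2}
\|X^{k+1}-Y^k\|^2-\|X^{k+1}-Y^{k+1}\|^2\ge-2Q_k(Y^{k+1})\ge-2\zeta Q_k(Z).
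\end{equation}
Taking $Z=Y^k$ shows that the left-hand side is nonnegative. Hence
\[
\|X^{k+1}-Y^{k+1}\|\le\|X^{k+1}-Y^k\|\le\|X^k-Y^k\|.
\]
The stated inequalities follow from $(X^k)_\Omega=(M)_\Omega$ and the triangle inequality. Moreover, the left-hand sides of \eqref{eq:A1} and \eqref{eq:A2} tend to zero. Since $\inf_k\lambda_k>0$, both $X^k-\cP_\cC(Y^k)$ and $X^{k+1}-\cP_\cC(Y^k)$ tend to zero.

Let $Y$ be a limit point of $\{Y^k\}$, let $X=\cP_\cC(Y)$, and choose a finite $\mu$ with $0<\mu\le\inf_k\mu_k$. Passing to the limit in \eqref{eq:A2} along a subsequence, we obtain
\[
\|X-Y\|^2\le\|X-Z\|^2+\mu^{-1}\|Z-Y\|^2,\qquad\forall\,Z\in\cC_r,
\]
with equality at $Z=Y$. Differentiating along a curve in $\cC_r$ through $Y$ gives $\langle Y-X,\dot Z(0)\rangle=0$. Since $Y-X=(Y-M)_\Omega$, the matrix $Y$ is critical. \qed

\subsection{Proof of Lemma~\ref{lem:pspace}}\label{app:pspace}

Every language in PSPACE is decided in polynomial space by a deterministic Turing machine in which each configuration has at most one predecessor \cite{Bennett89,LMT}. Fix such a Turing machine and an input word. We build a machine that is safe if and only if the word is rejected. This suffices, because PSPACE is closed under complement.

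Let $y_0,\dots,y_L$, with $L\ge1$, be the configurations of the computation, written as bit strings of the same polynomial length. They are distinct. Let $G(y)$ be the zero string if $y=y_0$ or $y$ is halting. Otherwise, let it be the bitwise sum modulo $2$ of the predecessor and the successor of $y$, or zero if these are undefined. Let $A(y)=1$ if $y$ is accepting, and $A(y)=0$ otherwise. Boolean circuits for $G$ and $A$ can be built in polynomial time. Following Fredkin's second-order construction \cite{Margolus}, consider the map
\begin{equation}\label{eq:second}
(y',y,z)\mapsto\big(y,\ y'\oplus G(y),\ z\oplus A(y)\big).
\end{equation}
Started from $(y_0,y_1,0)$, its second component moves back and forth along $y_0,\dots,y_L$ forever. The bit $z$ is always zero if and only if the word is rejected.

The map \eqref{eq:second} is realized by a sequence of polynomially many instructions, say $D$, acting on a string that also contains work bits equal to $0$ and one bit equal to $1$ \cite{Bennett73,Toffoli}. Indeed, instructions provide AND and XOR, and the constant bit provides NOT. We compute $G(y)$ and $A(y)$ in the work bits, add them to $y'$ and $z$, and undo the computation. We then exchange $y'$ and $y$, using three additions for each pair of bits. The only instruction that targets $z$ is the one that adds $A(y)$.

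To obtain seven layers, take $D$ copies of this string, indexed by $\Z/D\Z$. Initially, copy $0$ holds the data, and all bits of the other copies vanish. Layer $0$ applies instruction number $j$ to copy $j$, for $j=0,\dots,D-1$; it leaves zero copies unchanged. Layers $1,\dots,6$ move the content of each copy $j$ to copy $j+1$. This is possible because the shift is the composition of the involutions $j\mapsto-j$ and $j\mapsto1-j$, and each of these consists of disjoint exchanges, which take three layers.

After every $7D$ layers, the data are back in copy $0$ and have undergone \eqref{eq:second} once. Let $b_1$ be the bit $z$ of copy $0$. If the word is accepted, then $b_1=1$ at the end of one of these passes. If it is rejected, all copies of $z$ vanish at all times, because the exchanges combine copies of $z$ only with each other. By periodicity, this includes negative times, so the machine is safe. \qed

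\end{document}
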